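\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\tO}{\tilde O}
\newcommand{\nnz}{\mathtt{nnz}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}

\title{Strong rank revealing column selection in almost\\ input-sparsity time via leverage scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

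\begin{document}
\maketitle

\begin{abstract}
We give a randomized algorithm that selects $k$ columns of any $n\times d$ matrix $A$ of rank at least $k$ so that, with high probability, exchanging any $j$ of them increases their volume by a factor of at most $f^j$. The case $j=1$ is the strong rank revealing QR condition of Gu and Eisenstat. For every fixed $\gamma\in(0,1]$ we obtain $f=(\log d)^{\bO(1/\gamma)}$ in $\tO(k^{\gamma}(\nnz(A)+k^\omega))$ operations, or $f=\bO(k^\gamma\log^{3/2}d)$ in $\tO(\nnz(A)+k^\omega)$ operations. Up to logarithms, the latter is the cost of the fastest known algorithms for finding $k$ columns that are merely linearly independent. Nothing is assumed about the shape, the conditioning or the spectral gap of $A$. The analysis is in exact arithmetic, and the output is the set of column indices, not the dense factors. We give applications to rank estimation, barycentric spanners, cross approximation and leverage scores.
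\end{abstract}

\section{Introduction}

This paper shows that a numerically reliable set of $k$ columns of a matrix $A\in\R^{n\times d}$ can be found almost as fast as a linearly independent one. Such a selection is the first step in solving rank deficient least squares problems, in building interpolative and cross approximations, and in estimating the leverage scores of nearly rank deficient data.

Two kinds of algorithms are available for this step. Cheung, Kwok and Lau \cite{CKL} find $k$ linearly independent columns in $\tO(\nnz(A)+k^\omega)$ operations, where $\omega$ is the exponent of matrix multiplication. Their columns can be arbitrarily close to dependent. Gu and Eisenstat \cite{GE} spend $\tO(ndk)$ operations and find a permutation $\Pi$ for which the factorization
\[
A\Pi=Q\begin{pmatrix}R_{11}&R_{12}\\ &R_{22}\end{pmatrix},\qquad R_{11}\in\R^{k\times k},
\]
is a \emph{strong rank revealing QR} (SRRQR) factorization with a given parameter $f>1$. This means that, for all $i$ and $j$,
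\begin{equation}\label{eq:srrqr}
\big|(R_{11}^{-1}R_{12})_{i,j}\big|\le f,\qquad
\sigma_i(R_{11})\ge\frac{\sigma_i(A)}{\xi},\qquad
\sigma_j(R_{22})\le\xi\,\sigma_{k+j}(A),
\end{equation}
where $\xi=\sqrt{1+f^2k(d-k)}$.

Sobczyk and Gallopoulos \cite{SG} compared these two options for leverage score estimation. They showed that the error of their estimator is controlled by the smallest singular value of the selected columns, which linear independence does not bound. They therefore replaced the algorithm of \cite{CKL} by SRRQR on a sketch, at a cost of $\bO(\nnz(A)+d^4)$. This is efficient only for very tall matrices. Their comparison raises the question that we study: can the guarantee \eqref{eq:srrqr} be obtained at the cost of \cite{CKL}, for every shape and every $k$?

There are two obstacles. SRRQR exchanges one column at a time, and each exchange depends on the previous one. Moreover, the matrix $R_{11}^{-1}R_{12}$ has $k(d-k)$ entries, so that merely inspecting it can exceed the whole budget. We overcome both by asking for more than \eqref{eq:srrqr}. Write $\vol(X)=\det(X^\top X)^{1/2}$, and let $A_\cK$ consist of the columns of $A$ indexed by $\cK$.

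\begin{definition}
Let $f\ge1$. A set $\cK$ of $k$ linearly independent columns is \emph{$f$-dominant} if
\[
\vol(A_{\cK'})\le f^{|\cK'\setminus\cK|}\,\vol(A_\cK)\qquad\text{for all }\cK'\subseteq[d]\text{ with }|\cK'|=k .
\]
\end{definition}

The inequalities with $|\cK'\setminus\cK|=1$ already imply \eqref{eq:srrqr} for any $\Pi$ that puts $\cK$ first \cite[Lem.~3.1, Thm.~3.2]{GE}. They do not imply the remaining ones. For example, if $A=(I\ \ H)$ with $H$ a Hadamard matrix, no single exchange increases the volume of $I$, although $\vol(H)=k^{k/2}$.

\subsection{Notation}

Matrices are real, $[d]=\{1,\dots,d\}$, and $\log$ is the natural logarithm. The submatrix of $M$ with rows $\cI$ and columns $\cJ$ is $M_{\cI,\cJ}$, and $M_{:,j}$ is a column. A \emph{minor} of size $j$ is a determinant $\det M_{\cI,\cJ}$ with $|\cI|=|\cJ|=j$. Empty determinants and volumes equal $1$. Singular values $\sigma_i$ are in decreasing order, $\|\cdot\|$ is the $2$-norm, and $\preceq$ is the semidefinite order. The leverage score $\theta_i(X)$ is the $i$-th diagonal entry of the orthogonal projector on $\range(X)$.

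We delete zero rows and columns of the input, so that its number of nonzeros satisfies $\nnz(A)\ge\max\{n,d\}$, and we ignore the trivial case $k=d$. We count exact operations on real numbers, including comparisons, square roots, logarithms and the generation of random variables. The constant $\omega\ge2$ is such that $N\times N$ matrices can be multiplied in $\bO(N^\omega)$ operations. Inverses, determinants and Cholesky factors then have the same cost, up to logarithms \cite{BH}. A Gaussian matrix has independent $\mathcal N(0,1)$ entries.

Given a failure probability $\delta\in(0,1/2]$, we set
\[
\nu=\lceil c_0\log(d/\delta)\rceil
\]
for a large absolute constant $c_0$. In particular $\nu\ge10$, $2^\nu\ge100d$ and $e^\nu\ge2d^2$. The notation $\tO$ hides powers of $\nu$ and $\log n$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $(d\nu)^{\bO(1)}e^{-\nu}$. We use $(d\nu)^{\bO(1)}$ such events, and $c_0$ is chosen so that all of them hold with probability at least $1-\delta$.

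\subsection{Contributions}

\subsubsection*{Column subset selection}

Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ with the following property. Let $A\in\R^{n\times d}$, let $1\le k\le\rank(A)$, and let $L$ be an integer with $1\le L\le\nu$. Algorithm~\ref{alg:select} performs
\[
\tO\big(k^{1/L}(\nnz(A)+k^\omega)\big)
\]
exact arithmetic operations. With probability at least $1-\delta$ it returns the indices of an $f$-dominant set of $k$ columns, where $f=2(c\,\nu^{3/2})^L$. In particular, \eqref{eq:srrqr} holds with this $f$.
\end{theorem}

Fix $\gamma\in(0,1]$ and let $1/\delta$ be polynomial in $d$. The choice $L=\min\{\lceil1/\gamma\rceil,\nu\}$ makes $f$ polylogarithmic. The choice $L=\max\{1,\lceil\gamma\log k/\log(c\nu^{3/2})\rceil\}$ makes the factor $k^{1/L}$ polylogarithmic instead. In both cases the power of the logarithm is $\bO(1/\gamma)$. Table~\ref{tab:compare} compares these bounds with earlier ones. The price of the speedup is that $f$ is no longer a constant.

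\begin{table}[htb]
\centering\small
\caption{Algorithms for selecting $k$ columns of $A\in\R^{n\times d}$. Here $\gamma\in(0,1]$ is any constant. All algorithms except \cite{GE} are randomized.}
\label{tab:compare}
\medskip
\begin{tabular}{lll}\hline
Algorithm & Complexity & Guarantee\\\hline
\cite{CKL} & $\tO(\nnz(A)+k^\omega)$ & linear independence\\
\cite{GE} & $\tO(ndk)$ & \eqref{eq:srrqr} for any fixed $f>1$\\
\cite{SG} & $\bO(\nnz(A)+d^4)$ & $\sigma_k(A_\cK)=\Omega(\sigma_k(A)/\xi)$, constant $f$\\
\cite{GX}, with the sketch of \cite{NN} & $\tO(\nnz(A)+d^2k)$ & \eqref{eq:srrqr} for constant $f$\\\hline
Thm.~\ref{thm:main} & $\tO(k^\gamma(\nnz(A)+k^\omega))$ & $f$-dominant, $f=(\log d)^{\bO(1/\gamma)}$\\
Thm.~\ref{thm:main} & $\tO(\nnz(A)+k^\omega)$ & $f$-dominant, $f=\bO(k^\gamma\log^{3/2}d)$\\\hline
\end{tabular}
\end{table}

The algorithm exchanges many columns at once. It rests on three facts.
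\begin{itemize}
\item[--] A sparse sketch with $\tO(k)$ rows inflates the gain of \emph{every} exchange by at most a constant per column, although it need not embed $\range(A)$ (Lemma~\ref{lem:transfer}).
\item[--] In the sketch, a profitable exchange shows up as a large minor of one of a few implicitly given matrices with $k$ rows (Lemmas~\ref{lem:split} and~\ref{lem:gauss}).
\item[--] If we charge a fee for every exchanged column and raise the fee $L$ times, then $\tO(k^{1/L})$ exchanges suffice (Section~\ref{sec:levels}).
\end{itemize}

\subsubsection*{Large minors from leverage scores}

The central subroutine (Theorem~\ref{thm:minor}) finds a minor whose logarithm is at least about half of the optimum, provided that the optimum is charged a factor $\bO(\nu)$ per row. It runs $\nu$ rounds of reweighting by generalized leverage scores and never forms the matrix. Thus, while \cite{SG} obtains leverage scores from a rank revealing method, we obtain a rank revealing method from leverage scores.

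\subsubsection*{Applications}

Section~\ref{sec:applications} treats the case where a tolerance is given in place of $k$. It also constructs barycentric spanners and entrywise accurate cross approximations, and extends the leverage score estimator of \cite{SG} to matrices of any shape. The error bound of that estimator still depends on the spectral gap.

\section{Basic properties}

\subsection{Volumes}

We use the following standard facts, where $X$ and $Y$ have $j$ columns.
\begin{itemize}
\item[(V1)] $\vol(X)\le\prod_i\|X_{:,i}\|\le(\|X\|_F^2/j)^{j/2}$.
\item[(V2)] $|\det(X^\top Y)|\le\vol(X)\vol(Y)$.
\item[(V3)] $\vol(NX)\le\sigma_1(N)\cdots\sigma_j(N)\vol(X)$. If $\alpha\|x\|\le\|Nx\|\le\beta\|x\|$ for all $x\in\range(X)$, then $\alpha^j\vol(X)\le\vol(NX)\le\beta^j\vol(X)$.
\item[(V4)] By the Cauchy--Binet formula, $\det(I+XX^\top)$ is the sum of the squares of all minors of $X$, and $\prod_{i\le u}\sigma_i(X)^2\le\sum_{|\mathcal U|=u}\vol(X_{\mathcal U})^2$.
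\end{itemize}

\subsection{Exchanging several columns}\label{sec:exchange}

Let $B$ be a matrix whose columns $B_\cK$ are linearly independent, with $|\cK|=k$. An \emph{exchange} of size $j$ is a pair $\cI\subseteq\cK$, $\cJ\subseteq\cK^c=[d]\setminus\cK$ with $|\cI|=|\cJ|=j$. Its \emph{ratio} is
\[
\rho_B(\cI,\cJ)=\frac{\vol(B_{(\cK\setminus\cI)\cup\cJ})}{\vol(B_\cK)}=\frac{\vol(B_\cJ^\perp)}{\vol(B_\cI^\perp)},
\]
where $\perp$ denotes the component orthogonal to $\range(B_{\cK\setminus\cI})$. From a thin QR factorization $B_\cK=UR$ we define
\begin{equation}\label{eq:WDE}
W=R^{-1}U^\top B_{\cK^c},\qquad D=R^{-\top},\qquad E=(I-UU^\top)B_{\cK^c}.
\end{equation}
These hold the interpolation coefficients, the coordinates of the dual basis, and the residuals. The rows of $W$ and the columns of $D$ are indexed by $\cK$. The next lemma shows that a large ratio comes either from $W$ alone or from $D$ and $E$ alone.

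\begin{lemma}\label{lem:split}
Every exchange $(\cI,\cJ)$ of size $j$ satisfies
\begin{equation}\label{eq:lower}
\rho_B(\cI,\cJ)\ge\max\{|\det W_{\cI,\cJ}|,\ \vol(D_\cI)\vol(E_\cJ)\}.
\end{equation}
Conversely, for every $\psi>0$ we have $\rho_B(\cI,\cJ)\le(6\psi)^jwz$, where
\[
w=\max\frac{|\det W_{\cI',\cJ'}|}{\psi^{|\cI'|}},\qquad
z=\max\frac{\vol(D_{\cI'})\vol(E_{\cJ'})}{\psi^{|\cI'|}},
\]
and both maxima range over $\cI'\subseteq\cI$ and $\cJ'\subseteq\cJ$ with $|\cI'|=|\cJ'|\ge0$.
\end{lemma}

\begin{proof}
Assume $j\ge1$, and write $\Omega=D_\cI^\top D_\cI$, $\Gamma=E_\cJ^\top E_\cJ$ and $V=W_{\cI,\cJ}$. Since $(UD)^\top B_\cK=I$, the columns of $UD_\cI\Omega^{-1/2}$ are an orthonormal basis of $\range(B_\cI^\perp)$. In this basis $B_\cI^\perp$ has coordinates $\Omega^{-1/2}$. The matrix $B_\cJ^\perp$ has coordinates $\Omega^{-1/2}V$ and the orthogonal remainder $E_\cJ$. Hence
\begin{equation}\label{eq:ratio}
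\rho_B(\cI,\cJ)^2=\det(\Omega)\det(\Gamma+V^\top\Omega^{-1}V)=\det\begin{pmatrix}\Omega&-V\\V^\top&\Gamma\end{pmatrix}.
\end{equation}
Dropping either of the semidefinite terms $\Gamma$ and $V^\top\Omega^{-1}V$ gives \eqref{eq:lower}.

For the upper bound, we may divide $B_\cJ$ by $\psi$ and so assume $\psi=1$. For $\tau>0$, the determinant in \eqref{eq:ratio} equals $\det(X+Y)$, where
\[
X=\begin{pmatrix}\tau^2\Omega&\\&\tau^{-2}\Gamma\end{pmatrix},\qquad Y=\begin{pmatrix}&-V\\V^\top&\end{pmatrix}.
\]
Applying (V2) to $X+Y=(X\ \ I)\binom{I}{Y}$ gives
\[
\rho_B(\cI,\cJ)^2\le\det(I+X^2)^{1/2}\det(I+VV^\top).
\]
The last factor is at most $4^jw^2$ by (V4).

Let $a_i>0$ and $b_i\ge0$ be the singular values of $D_\cI$ and $E_\cJ$, and let $u$ be the number of indices with $a_ib_i\ge1$. Choose $\tau=\min\{b_u,1/a_{u+1}\}$, omitting a term if its index is outside $[j]$. Then $\tau a_i$ and $b_i/\tau$ are both at least $1$ for $i\le u$, and both at most $1$ for $i>u$. Using (V4) again,
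\[
\det(I+X^2)^{1/2}\le2^j\prod_{i\le j}\max\{1,\tau a_i\}^2\max\{1,b_i/\tau\}^2=2^j\prod_{i\le u}(a_ib_i)^2\le8^jz^2 .
\]
Altogether $\rho_B(\cI,\cJ)^2\le32^jw^2z^2$.
\end{proof}

\section{Tools from numerical linear algebra}

\subsection{Sketching and sampling}

A CountSketch has one random sign in each column, in a uniformly random row, with all choices independent. A \emph{sparse embedding} $S\in\R^{m\times n}$ consists of $s$ independent CountSketches, stacked and divided by $\sqrt s$. The product $SA$ costs $\bO(s\,\nnz(A))$ operations and has at most $s\,\nnz(A)$ nonzeros.

\begin{lemma}[{\cite[Thm.~9]{NN}}]\label{lem:ose}
There are parameters $\nu\le s\le\nu^{\bO(1)}$ and $2k\le m\le k\nu^{\bO(1)}$ such that, for any fixed subspace of dimension at most $2k$, w.h.p.\ all its vectors satisfy $\frac12\|x\|\le\|Sx\|\le2\|x\|$.
\end{lemma}

The lower bounds on $s$ and $m$ can always be met by stacking independent copies. We fix these parameters, and say that $S$ \emph{embeds} a subspace if the conclusion holds for it.

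\begin{lemma}[\cite{HKZ}]\label{lem:tail}
Let $N\succeq0$, and let $x$ be a Gaussian vector or a vector of independent random signs. For every $t>0$,
$\mathbb P[x^\top Nx>2\tr N+3t\|N\|]\le e^{-t}$.
\end{lemma}

For weight vectors $p$, $q$, $\hat q$ we write $P$, $Q$, $\hat Q$ for the corresponding diagonal matrices. The next lemma is leverage score sampling, modified to control the total weight.

\begin{lemma}\label{lem:sample}
Let $B$ have $m$ rows and at most $d$ columns, and let $q$ be a vector of positive column weights. In $\tO(\nnz(B)+d+m^\omega)$ operations we can compute $\hat q\ge0$ with at most $32m\nu$ nonzeros such that $\|\hat q\|_1\le2\|q\|_1$ and, w.h.p., $B\hat QB^\top\succeq\frac12BQB^\top$.
\end{lemma}

\begin{proof}
Assume $B\ne0$ and let $\theta_j=\theta_j(Q^{1/2}B^\top)$. The algorithm of \cite[Thm.~14]{NN} returns, within the stated cost and with probability $2/3$, estimates with $\theta_j\le\tilde\theta_j\le2\theta_j$ for all $j$. The medians of $\bO(\nu)$ runs satisfy this w.h.p. Draw $N=32m\nu$ independent indices with probabilities
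\[
\pi_j=\frac{\tilde\theta_j}{2\|\tilde\theta\|_1}+\frac{q_j}{2\|q\|_1},
\]
and let each draw of $j$ add $q_j/(N\pi_j)$ to $\hat q_j$. Each draw adds at most $2\|q\|_1/N$. Since $\pi_j\ge\theta_j/(4m)$, the matrix Chernoff bound \cite{Tropp} shows that the semidefinite inequality fails with probability at most $me^{-N/(32m)}=me^{-\nu}$.
\end{proof}

\subsection{Rounding weights to a minor}

We next implement the method of conditional expectations with block operations.

\begin{lemma}\label{lem:round}
Let $Y\in\R^{k\times N}$, with row weights $p\ge0$ and column weights $q\ge0$. Each of the following can be found deterministically in $\tO((k+N)^\omega)$ operations.
\begin{itemize}
\item[(a)] A minor, possibly empty, with
\[
2\log|\det Y_{\cI,\cJ}|\ge\log\det(I+P^{1/2}YQY^\top P^{1/2})-\|p\|_1-\|q\|_1 .
\]
\item[(b)] If $YQY^\top$ is invertible, a set $\cJ$ of $k$ columns with $\det(Y_\cJ)^2\ge\det(YQY^\top)/\prod_j(1+q_j)$.
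\end{itemize}
\end{lemma}

\begin{proof}
Let $\Sigma=\left(\begin{smallmatrix}0&Y\\-Y^\top&0\end{smallmatrix}\right)$ and $F(x)=I+\diag(x)(\Sigma-I)$ for $x\in[0,1]^{k+N}$. The function $\det F(x)$ is affine in each coordinate. At the indicator vector of a pair $(\cI,\cJ)$ it is a principal minor of $\Sigma$, equal to $\det(Y_{\cI,\cJ})^2$ if $|\cI|=|\cJ|$ and to zero otherwise. Let $x$ have the coordinates $p_i/(1+p_i)$ and $q_j/(1+q_j)$. By (V4),
\[
\det F(x)=\frac{\det(I+P^{1/2}YQY^\top P^{1/2})}{\prod_i(1+p_i)\prod_j(1+q_j)}>0 .
\]
For (a) it therefore suffices to find a vertex $x'$ of the cube with $\det F(x')\ge\det F(x)$. With $\Delta=\diag(x'-x)$ and $Z=(\Sigma-I)F(x)^{-1}$, this reads $\det(I+\Delta Z)\ge1$.

We solve the latter problem recursively, for an arbitrary square $Z$. If $Z$ is a scalar, take $x'=1$ when $Z\ge0$ and $x'=0$ otherwise. In general, split the indices in halves and first find $\Delta_1$ with $\det(I+\Delta_1Z_{11})\ge1$. Then
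\[
\det(I+\Delta Z)=\det(I+\Delta_1Z_{11})\det(I+\Delta_2Z'),\qquad Z'=Z_{22}-Z_{21}(I+\Delta_1Z_{11})^{-1}\Delta_1Z_{12},
\]
and we find $\Delta_2$ by recursing on $Z'$. There are two recursive calls of half the size and a constant number of block operations, which gives the cost.

For (b), set the $k$ row coordinates of $x$ to $1$, so that $\det F(x)=\det(YQY^\top)/\prod_j(1+q_j)$. Keep them fixed, and apply the recursion to the principal submatrix of $Z$ on the column coordinates.
\end{proof}

\section{Volumes under randomized embeddings}

An embedding with $\tO(k)$ rows can collapse some sets of columns. For our purposes it is enough that it inflates none of them, and the probability of inflation is small enough for a union bound.

\begin{lemma}\label{lem:inflate}
Let $S$ be a sparse embedding with $s\ge\nu$ blocks, or a Gaussian matrix with $r\ge\nu$ rows divided by $\sqrt r$. For any fixed $X$ with $j\ge1$ columns,
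\[
\mathbb P[\vol(SX)>3^j\vol(X)]\le e^{-j\nu}.
\]
Hence w.h.p.\ $\vol(SX)\le3^j\vol(X)$ holds for all members of any fixed family that contains at most $d^{2j}$ matrices with $j$ columns, for each $j\ge1$.
\end{lemma}

\begin{proof}
If $X$ is rank deficient, both volumes vanish. Otherwise we may assume that $X$ has orthonormal columns. In the sparse case, condition on the positions of the nonzeros. Then $\|SX\|_F^2=x^\top Nx$, where $x$ collects the random signs and $N$ is block diagonal with one block for each row of $S$. The block is $1/s$ times the principal submatrix of $XX^\top$ on the support of that row. In the Gaussian case the same holds with $r$ blocks equal to $XX^\top/r$.

In both cases $N\succeq0$, $\tr N=j$ and $\|N\|\le1/\nu$. Lemma~\ref{lem:tail} with $t=j\nu$ gives $\|SX\|_F^2\le5j$ except with probability $e^{-j\nu}$, and then $\vol(SX)\le5^{j/2}$ by (V1). The last claim follows from $\sum_{j\ge1}d^{2j}e^{-j\nu}\le2d^2e^{-\nu}$.
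\end{proof}

\subsection{Sketching the exchange ratios}

\begin{lemma}\label{lem:transfer}
Fix a set $\cK$ of $k$ linearly independent columns of $A$ and an exchange $(\cI_*,\cJ_*)$. Let $B=SA$ for a sparse embedding $S$. W.h.p.\ $B_\cK$ has rank $k$,
\[
\rho_B(\cI,\cJ)\le6^{|\cI|}\rho_A(\cI,\cJ)\ \text{ for every exchange},\qquad\text{and}\qquad
\rho_A(\cI_*,\cJ_*)\le4^{|\cI_*|}\rho_B(\cI_*,\cJ_*).
\]
\end{lemma}

\begin{proof}
W.h.p.\ $S$ embeds $\range(A_{\cK\cup\cJ_*})$, so $B_\cK$ has rank $k$. Take an exchange $(\cI,\cJ)$ of size $j$, and let $N$ be the orthogonal projector on the complement of $\range(B_{\cK\setminus\cI})$. Then $B_\cI^\perp=NSA_\cI^\perp$ and $B_\cJ^\perp=NSA_\cJ^\perp$. A vector $x$ in the embedded subspace that is orthogonal to $\range(A_{\cK\setminus\cI})$ satisfies
\[
\|NSx\|=\min_{y\in\range(A_{\cK\setminus\cI})}\|S(x-y)\|\in\big[\tfrac12\|x\|,\,2\|x\|\big].
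\]
By (V3), $\vol(B_\cI^\perp)$ is within a factor $2^j$ of $\vol(A_\cI^\perp)$. For the exchange $(\cI_*,\cJ_*)$ the same is true of $\vol(B_\cJ^\perp)$ and $\vol(A_\cJ^\perp)$, which proves the second inequality.

There are at most $d^{2j}$ exchanges of size $j$, and the matrices $A_\cJ^\perp$ do not depend on $S$. By Lemma~\ref{lem:inflate}, w.h.p.\ $\vol(B_\cJ^\perp)\le\vol(SA_\cJ^\perp)\le3^j\vol(A_\cJ^\perp)$ for all of them. This proves the first inequality.
\end{proof}

\subsection{Turning residual volumes into minors}

Lemma~\ref{lem:split} involves minors of $W$ and products of two volumes. We now express the products as minors too. Let $D$ and $E$ be as in \eqref{eq:WDE}, for a matrix $B$ with $m$ rows. For independent Gaussian matrices $G_1\in\R^{r\times k}$ and $G_2\in\R^{r\times m}$, define
\begin{equation}\label{eq:Mr}
M_r=\tfrac1r\,(G_1D)^\top(G_2E).
\end{equation}

Recall that the volume of an $r\times j$ Gaussian matrix, $r\ge j$, is a product of independent chi variables $\chi_r\chi_{r-1}\cdots\chi_{r-j+1}$. Since $\chi_a^2/a$ is an average of copies of $\chi_1^2$ and $x^{-1/4}$ is convex,
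\begin{equation}\label{eq:chi}
\mathbb E\,(\chi_a/\sqrt a)^{-1/2}\le\mathbb E\,\chi_1^{-1/2}\le1+\sqrt{2/\pi}\int_0^1(x^{-1/2}-1)\,dx<2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $r\ge\nu$.
\begin{itemize}
\item[(a)] W.h.p.\ $|\det(M_r)_{\cI,\cJ}|\le9^{|\cI|}\vol(D_\cI)\vol(E_\cJ)$ for every exchange.
\item[(b)] For a fixed exchange of size $j\ge1$ with $j\nu\le r\le2j\nu$, with probability at least $1/2$,
\[
|\det(M_r)_{\cI,\cJ}|\ge(212\sqrt\nu)^{-j}\vol(D_\cI)\vol(E_\cJ).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from (V2) and Lemma~\ref{lem:inflate}, applied to $G_1/\sqrt r$ and to $G_2/\sqrt r$.

For (b) assume $\vol(E_\cJ)>0$. By rotational invariance, $|\det(M_r)_{\cI,\cJ}|$ is distributed as $\vol(D_\cI)\vol(E_\cJ)\,r^{-j}|\det(X^\top Y)|$, where $X$ and $Y$ are independent $r\times j$ Gaussian matrices. Conditioning on $X$ shows that $|\det(X^\top Y)|$ is $\vol(X)$ times the volume of an independent $j\times j$ Gaussian matrix. It is therefore a product of $2j$ independent chi variables. By \eqref{eq:chi} and Markov's inequality, with probability at least $1/2$ the product of the corresponding variables $\chi_a/\sqrt a$ is at least $(2\cdot4^j)^{-2}\ge64^{-j}$. In that case
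\[
r^{-j}|\det(X^\top Y)|\ge(64r)^{-j}(r/2)^{j/2}(j/e)^{j/2}\ge(64\sqrt{4e\nu})^{-j}\ge(212\sqrt\nu)^{-j}.\qedhere
\]
\end{proof}

\section{Finding a large minor via leverage scores}

For a matrix $M$ let
\[
\Phi(M)=\max_{|\cI|=|\cJ|\ge0}\log|\det M_{\cI,\cJ}|\ \ge0 .
\]
Dividing $M$ by $\lambda$ charges a fee of $\log\lambda$ for each row of the minor, so $\Phi(M/\lambda)$ is nonincreasing in $\lambda>0$.

\begin{theorem}\label{thm:minor}
Let $M=XB$, where $X\in\R^{k\times m}$, $B$ has at most $d$ columns, $k\le d$ and $m\le k\nu^{\bO(1)}$. Given $X$ and $B$, Algorithm~\ref{alg:minor} performs $\tO(\nnz(B)+d+k^\omega)$ operations. It returns a minor and its value $g=\log|\det M_{\cI,\cJ}|\ge0$ such that, w.h.p.,
\[
\Phi\Big(\frac{M}{800\nu}\Big)\le2g+\frac1{20}.
\]
\end{theorem}

The algorithm keeps a weight on each row and each column. In every round it factors $M$ in a way adapted to the weights, and multiplies each weight by a squared norm taken from the factors. If $M/(800\nu)$ has a large minor, some weights must grow. On the other hand, the total weight can grow only when rounding finds a large minor.

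The factorization uses a rational substitute for $\min\{1,\sqrt x\}$. Let $\epsilon=2^{-\nu}$ and
\begin{equation}\label{eq:h}
h(x)=\epsilon+\sum_{u=0}^{\nu}2^{-u}\,\frac{4^ux}{1+4^ux},\qquad x\ge0 .
\end{equation}
For a Gram matrix $C$, the diagonal of $h(C)-\epsilon I$ is a weighted sum of ridge leverage scores.

\begin{lemma}\label{lem:h}
For all $x\ge0$ we have $0<h(x)\le3$ and $x/(1+x)\le7h(x)^2$.
\end{lemma}

\begin{proof}
The first claim is immediate. For the second it suffices to show $h(x)\ge\frac25\min\{1,\sqrt x\}$. If $\sqrt x<\epsilon$, use the term $\epsilon$. If $x>1$, use the term $u=0$. Otherwise some $u\in\{0,\dots,\nu\}$ has $y=2^u\sqrt x\in[1,2)$, and its term equals $\sqrt x\,y/(1+y^2)\ge\frac25\sqrt x$.
\end{proof}

\begin{algorithm}[htb]
\caption{LargeMinor$(M)$, for $M=XB$ in factored form}
\label{alg:minor}
\begin{algorithmic}[1]
\State Set $\Lambda=200\nu$ and set all weights $p_i$, $q_j$ to $\epsilon$. Record the empty minor.
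\For{$t=1,\dots,\nu$}
\State Compute $\hat q$ from $B$ and $q$ by Lemma~\ref{lem:sample}. \Comment{$\tO(\nnz(B)+d+k^\omega)$}
\For{$u=0,\dots,\nu$}
\State Record the minor given by Lemma~\ref{lem:round}(a) for $M$, $2^up$, $2^u\hat q$. \Comment{$\tO(k^\omega)$}
\EndFor
\State Form $C=P^{1/2}M\hat QM^\top P^{1/2}$, $H=h(C)$ and $F=H(I+C)$. \Comment{$\tO(k^\omega)$}
\State Set $a_i=H_{i,i}/p_i$ for all $i$.
\State Compute $b_j\in[\beta_j,2\beta_j]$ for all $j$, where $\beta_j=\|F^{-1/2}P^{1/2}M_{:,j}\|^2$.
\State Update $p_i\leftarrow\epsilon+p_ia_i/\Lambda$ and $q_j\leftarrow\epsilon+q_jb_j/\Lambda$ for all $i$ and $j$.
\EndFor
\State \Return the recorded minor of largest absolute value, and its value $g$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:minor}]
\emph{Cost.} Only the $\tO(k)$ columns of $M$ in the support of $\hat q$ are formed, and only they are passed to Lemma~\ref{lem:round}. The matrix $H$ requires $\nu+1$ inversions. The matrices $H$ and $I+C$ commute and are positive definite, so $F$ has a Cholesky factorization $F=R^\top R$, and $\beta_j=\|R^{-\top}P^{1/2}XB_{:,j}\|^2$. By the Johnson--Lindenstrauss lemma \cite{JL}, multiplying on the left by a scaled Gaussian matrix with $\bO(\nu)$ rows gives all the $b_j$ w.h.p. We evaluate this product from left to right, in $\tO(\nnz(B)+d+k^\omega)$ operations. From now on we assume that all randomized steps succeed.

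\emph{The total weight stays small.} Let $g$ be the value returned at the end. Consider any round, and let $\mu=\|p\|_1+\|q\|_1$ at its start. No recorded minor has value above $g$, and $\|\hat q\|_1\le2\|q\|_1$. Lemma~\ref{lem:round}(a) therefore gives
\begin{equation}\label{eq:scale}
\log\det(I+4^uC)\le2g+2^{u+1}\mu,\qquad u=0,\dots,\nu .
\end{equation}
Using \eqref{eq:h} and $x/(1+x)\le\log(1+x)$, we obtain
\begin{equation}\label{eq:trH}
\tr H\le k\epsilon+\sum_{u=0}^\nu2^{-u}(2g+2^{u+1}\mu)\le d\epsilon+4g+3\nu\mu .
\end{equation}
By definition $\sum_ip_ia_i=\tr H$. Since $MQM^\top\preceq2M\hat QM^\top$, Lemma~\ref{lem:h} applied to the eigenvalues of $C$ gives
\[
\sum_jq_jb_j\le2\tr\big(F^{-1}P^{1/2}MQM^\top P^{1/2}\big)\le4\tr(F^{-1}C)\le28\tr H .
\]
The total weight $\mu'$ after the round thus satisfies
\begin{equation}\label{eq:mass}
\mu'\le2d\epsilon+\frac{29}{\Lambda}\tr H\le2d\epsilon+\frac{d\epsilon+4g}{60}+\frac\mu2 ,
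\end{equation}
where we used \eqref{eq:trH} and $\nu\ge10$. Initially $\mu\le2d\epsilon$, so by induction $\mu\le5d\epsilon+g$ in every round. The case $u=0$ of \eqref{eq:scale} now yields
\begin{equation}\label{eq:detC}
\log\det(I+C)\le4g+10d\epsilon .
\end{equation}
Also $\tr H\le3k$, so the first inequality of \eqref{eq:mass} shows that no weight ever exceeds $d$.

\emph{Each round bounds all minors.} In every round,
\[
M=\big(P^{-1/2}H^{1/2}\big)\,(I+C)^{1/2}\,\big(F^{-1/2}P^{1/2}M\big).
\]
Row $i$ of the first factor has squared norm $a_i$, and column $j$ of the last has squared norm at most $b_j$. All singular values of the middle factor are at least $1$, so the product of any of them is at most its determinant. By (V1)--(V3), every minor satisfies
\begin{equation}\label{eq:cert}
\det(M_{\cI,\cJ})^2\le\det(I+C)\prod_{i\in\cI}a_i\prod_{j\in\cJ}b_j .
\end{equation}

\emph{Combining the rounds.} An individual $a_i$ may be large. However, $a_i/\Lambda$ is at most the factor by which $p_i$ changes in that round, and these factors telescope. The product of the $\nu$ values of $a_i$ is therefore at most $\Lambda^\nu d/\epsilon\le(4\Lambda)^\nu$. The same holds for each $b_j$. Taking the geometric mean of \eqref{eq:cert} over the rounds and using \eqref{eq:detC},
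\[
\log|\det M_{\cI,\cJ}|\le|\cI|\log(4\Lambda)+2g+5d\epsilon .
\]
The theorem follows from $4\Lambda=800\nu$ and $d\epsilon\le1/100$.
\end{proof}

\section{Column selection algorithms}

For a set $\cK$ of $k$ linearly independent columns and $\phi\ge1$, define the \emph{excess}
\[
\Psi_\phi(\cK)=\max_{(\cI,\cJ)}\big\{\log\rho_A(\cI,\cJ)-|\cI|\log\phi\big\}\ \ge0,
\]
where the maximum is over all exchanges, including the empty one. The set $\cK$ is $\phi$-dominant exactly when $\Psi_\phi(\cK)=0$.

\subsection{One block exchange}

\begin{algorithm}[htb]
\caption{Exchange$(A,\cK,\phi)$}
\label{alg:exchange}
\begin{algorithmic}[1]
\State Draw a new sparse embedding $S$ and compute $B=SA$. \Comment{$\tO(\nnz(A))$}
\State Factor $B_\cK=UR$. This defines $W$, $D$, $E$ by \eqref{eq:WDE}. \Comment{$\tO(k^\omega)$}
\State Let $\mathcal M$ consist of $W$ and of $\nu$ independent copies of $M_r$ for each $r=2^i\nu$, $0\le i\le\lceil\log_2k\rceil$.
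\State Run LargeMinor$(M/(54\phi))$ for every $M\in\mathcal M$. \Comment{$\tO(\nnz(A)+k^\omega)$}
\State \Return the pair $(\cI,\cJ)$ with the largest value $g$, and $g$.
\end{algorithmic}
\end{algorithm}

Set $\kappa=c\nu^{3/2}$ with $c=24\cdot54\cdot800\cdot212$. We have not tried to optimize constants.

\begin{lemma}\label{lem:step}
Let $A_\cK$ have $k$ linearly independent columns and let $\phi\ge1$. Algorithm~\ref{alg:exchange} performs $\tO(\nnz(A)+k^\omega)$ operations. W.h.p.\ its output satisfies
\begin{align}
\log\rho_A(\cI,\cJ)&\ge|\cI|\log\phi+g,\label{eq:sound}\\
\Psi_{\kappa\phi}(\cK)&\le4g+1/10 .\label{eq:complete}
\end{align}
\end{lemma}

\begin{proof}
The factor $R$ is the Cholesky factor of $B_\cK^\top B_\cK$. Each of the $\bO(\nu^2)$ matrices in $\mathcal M$ has the form $XB_{\cK^c}$, with $X=R^{-1}U^\top$ or $X=\frac1rD^\top G_1^\top G_2(I-UU^\top)$. Each $X$ is computed in $\tO(k^\omega)$ operations, so Theorem~\ref{thm:minor} gives the cost.

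By Lemma~\ref{lem:gauss}(a), inequality \eqref{eq:lower} and Lemma~\ref{lem:transfer}, w.h.p.\ all $M\in\mathcal M$ and all exchanges satisfy
\[
|\det M_{\cI,\cJ}|\le9^{|\cI|}\rho_B(\cI,\cJ)\le54^{|\cI|}\rho_A(\cI,\cJ).
\]
This includes the returned exchange, even though it depends on the sketches, and proves \eqref{eq:sound}.

For \eqref{eq:complete}, let $(\cI_*,\cJ_*)$ attain $\Psi_{\kappa\phi}(\cK)$ and let $j$ be its size. This exchange does not depend on the random choices of the call. Put $\lambda=54\phi\cdot800\nu$ and $\psi=212\sqrt\nu\,\lambda$, so that $24\psi=\kappa\phi$. Lemmas~\ref{lem:transfer} and~\ref{lem:split} give $\rho_A(\cI_*,\cJ_*)\le(24\psi)^jwz$, that is,
\[
\Psi_{\kappa\phi}(\cK)\le\log w+\log z .
\]
By Theorem~\ref{thm:minor}, w.h.p.\ $\Phi(M/\lambda)\le2g+1/20$ for every $M\in\mathcal M$. In particular $\log w\le\Phi(W/\lambda)\le2g+1/20$.

Let $(\cI',\cJ')$ attain $z$, and let $j'$ be its size. If $j'=0$, then $\log z=0$. Otherwise one of the values of $r$ satisfies $j'\nu\le r\le2j'\nu$. The pair $(\cI',\cJ')$ depends on $S$ but not on the Gaussian matrices. Hence Lemma~\ref{lem:gauss}(b) applies, and we need it to succeed for just one of the $\nu$ copies $M$ of $M_r$. This fails with probability at most $2^{-\nu}$, which the choice of $c_0$ also absorbs in the total failure probability. For that copy,
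\[
z=\psi^{-j'}\vol(D_{\cI'})\vol(E_{\cJ'})\le\lambda^{-j'}|\det M_{\cI',\cJ'}|,
\]
so $\log z\le\Phi(M/\lambda)\le2g+1/20$. Adding the two bounds proves \eqref{eq:complete}.
\end{proof}

Because of the term $2^{-\nu}$, in Lemma~\ref{lem:step} and below ``w.h.p.'' allows a failure probability of $(d\nu)^{\bO(1)}2^{-\nu}$.

\subsection{A starting set}

To keep the cost independent of the condition number, we start from a crude approximation of the maximum volume.

\begin{lemma}\label{lem:start}
In $\tO(\nnz(A)+k^\omega)$ operations we can find $k$ columns $\cK$ that w.h.p.\ are linearly independent and satisfy $\Psi_1(\cK)\le\beta_0$. Here $\beta_0=c_1m\nu^2$ for an absolute constant $c_1\ge1$.
\end{lemma}

\begin{proof}
Let $B=SA$ and $Y=GB$, where $G$ is a $k\times m$ Gaussian matrix, and let $\cK_*$ maximize $\vol(A_{\cK_*})$ among sets of $k$ columns. Given $S$, each $|\det Y_\cK|$ is distributed as $\vol(B_\cK)\chi_1\cdots\chi_k$. This product of chi variables has second moment $k!$, and by \eqref{eq:chi} its moment of order $-1/2$ is at most $2^k$. Markov's inequality, together with Lemmas~\ref{lem:ose} and~\ref{lem:inflate}, shows that w.h.p.
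\begin{align*}
|\det Y_\cK|&\le(e^\nu d^kk!)^{1/2}\,3^k\vol(A_\cK)\qquad\text{for all }\cK,\\
|\det Y_{\cK_*}|&\ge(2^ke^\nu)^{-2}\,2^{-k}\vol(A_{\cK_*})>0 .
\end{align*}
Apply Lemma~\ref{lem:sample} to $B$ with unit weights, form the sampled columns of $Y$, and apply Lemma~\ref{lem:round}(b) with the weights $\hat q$. There are at most $32m\nu$ nonzero weights, each at most $2d$. The resulting set $\cK$ therefore satisfies
\[
\det(Y_\cK)^2\ge(1+2d)^{-32m\nu}\,2^{-k}\det(YY^\top)\ge(1+2d)^{-32m\nu}\,2^{-k}\det(Y_{\cK_*})^2 .
\]
The three inequalities give $\Psi_1(\cK)=\log(\vol(A_{\cK_*})/\vol(A_\cK))=\bO(m\nu^2)$.
\end{proof}

\subsection{The full algorithm}\label{sec:levels}

Lemma~\ref{lem:step} gains volume at fee $\phi$ but bounds the excess only at fee $\kappa\phi$. Repeating it with one fixed fee might therefore take on the order of $k$ steps. We work in $L$ levels instead. The bound on the excess that ends one level limits the number of steps in the next.

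\begin{algorithm}[htb]
\caption{SelectColumns$(A,k,L)$}
\label{alg:select}
\begin{algorithmic}[1]
\Require $A\in\R^{n\times d}$, $1\le k\le\rank(A)$, $1\le L\le\nu$.
\Ensure A set $\cK$ of $k$ columns that is $2\kappa^L$-dominant with probability at least $1-\delta$.
\State Compute $\cK$ by Lemma~\ref{lem:start}. Set $T=\lceil(2\beta_0)^{1/L}\rceil$ and $\beta_\ell=\max\{\beta_0/T^\ell,1/2\}$.
\For{$\ell=1,\dots,L$}
\For{at most $5T+1$ steps}
\State $(\cI,\cJ),g\leftarrow$ Exchange$(A,\cK,\kappa^{\ell-1})$. \Comment{$\tO(\nnz(A)+k^\omega)$}
\State If $g<\beta_\ell/5$, end level $\ell$. Otherwise set $\cK\leftarrow(\cK\setminus\cI)\cup\cJ$.
\EndFor
\EndFor
\State \Return $\cK$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are at most $L(5T+1)=\tO(k^{1/L})$ calls of Algorithm~\ref{alg:exchange}, which gives the cost. Each call uses new randomness. Hence, with probability at least $1-\delta$, Lemma~\ref{lem:start} holds and Lemma~\ref{lem:step} holds in every call. By \eqref{eq:sound} the volume never decreases, so the columns stay linearly independent.

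We show by induction that $\Psi_{\kappa^\ell}(\cK)\le\beta_\ell$ after level $\ell$. The case $\ell=0$ is Lemma~\ref{lem:start}. Let $\phi=\kappa^{\ell-1}$, and suppose that level $\ell$ has made $t$ exchanges, of sizes $j_1,\dots,j_t$, leading from $\cK_0$ to $\cK_t$. Clearly $|\cK_t\setminus\cK_0|\le j_1+\dots+j_t$. Summing \eqref{eq:sound} over these exchanges,
\[
\frac{t\beta_\ell}5\le\log\frac{\vol(A_{\cK_t})}{\vol(A_{\cK_0})}-|\cK_t\setminus\cK_0|\log\phi\le\Psi_\phi(\cK_0)\le\beta_{\ell-1}\le T\beta_\ell .
\]
So $t\le5T$, and the level ends with a call in which $g<\beta_\ell/5$. Since $\beta_\ell\ge1/2$, inequality \eqref{eq:complete} gives $\Psi_{\kappa^\ell}(\cK)\le\frac45\beta_\ell+\frac1{10}\le\beta_\ell$.

Finally, $\beta_L=1/2$. Every exchange of size $j\ge1$ thus has ratio at most $e^{1/2}\kappa^{Lj}\le(2\kappa^L)^j$.
\end{proof}

\section{Applications}\label{sec:applications}

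In this section $L$ is a fixed positive integer and $f=\bO(\log^{3/2}(nd))^L$ is the parameter of Theorem~\ref{thm:main}, with $\nu=\Theta(\log(nd))$ large enough for every call. Each result holds in exact arithmetic with probability at least $1-1/(nd)$.

\subsection{Rank estimation}

\begin{corollary}
Let $\tau>0$, and let $\bar k$ be one plus the number of singular values of $A$ that are at least $\tau/(2f)$. Without knowing $\bar k$, we can find in $\tO(\bar k^{1/L}(\nnz(A)+\bar k^\omega))$ operations a possibly empty $f$-dominant set $\cK$ such that
\begin{itemize}
\item[--] every column of $A$ is within distance $f\tau$ of $\range(A_\cK)$, and
\item[--] every column of $A_\cK$ is at distance at least $\tau/f$ from the span of the other selected columns.
\end{itemize}
\end{corollary}

\begin{proof}
For $k=1,2,4,\dots$, select $k$ columns of the block diagonal matrix $\diag(A,\tau I_k)$ by Theorem~\ref{thm:main}. Stop as soon as one of the $k$ added columns is selected, and let $\cK$ be the selected columns of $A$. Exchanges among the columns of $A$ show that $\cK$ is $f$-dominant. Exchanging a selected added column for a column of $A$ gives the first property. If $\cK\ne\emptyset$, some added column is unselected, and exchanging a member of $\cK$ for it gives the second.

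The second property also holds in a run that selects no added column. In such a run $\sum_i\sigma_i(A_\cK)^{-2}=\tr((A_\cK^\top A_\cK)^{-1})\le kf^2/\tau^2$. Hence $\sigma_{\lceil k/2\rceil}(A)\ge\sigma_{\lceil k/2\rceil}(A_\cK)\ge\tau/(2f)$, and $k\le2\bar k$. The last run therefore has $k\le4\bar k$.
\end{proof}

\subsection{Barycentric spanners and cross approximation}

\begin{corollary}\label{cor:spanner}
If $A\in\R^{n\times d}$ has rank $d$, then in $\tO(d^{1/L}(\nnz(A)+d^\omega))$ operations we can select $d$ rows such that every row of $A$ is a combination of them with coefficients in $[-f,f]$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to $A^\top$ with $k=d$, and use \eqref{eq:lower} for exchanges of size one.
\end{proof}

The next bound matches, up to the factor $f^2$, the bound of Goreinov and Tyrtyshnikov \cite{GT} for a submatrix of maximum volume.

\begin{corollary}
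Let $1\le k<\rank(A)$. In $\tO(k^{1/L}(\nnz(A)+k^\omega))$ operations we can select $k$ rows $\cI$ and $k$ columns $\cK$ such that $A_{\cI,\cK}$ is invertible and
\[
\max_{i,j}\big|(A-A_\cK A_{\cI,\cK}^{-1}A_{\cI,:})_{i,j}\big|\le f^2(k+1)\,\sigma_{k+1}(A).
\]
\end{corollary}

\begin{proof}
Choose $\cK$ by Theorem~\ref{thm:main}, and choose $\cI$ by applying Corollary~\ref{cor:spanner} to $A_\cK$. The error is $NA$, where $N=I-A_\cK A_{\cI,\cK}^{-1}I_{\cI,:}$. Each row of $N$ has norm at most $f\sqrt{k+1}$. Since $NA_\cK=0$, we may replace each column $A_{:,j}$ by its component $x_j$ orthogonal to $\range(A_\cK)$. If $x_j\ne0$, let $\mathcal U=\cK\cup\{j\}$. Then
\[
\frac1{\sigma_{k+1}(A)^2}\le\tr\big((A_{\mathcal U}^\top A_{\mathcal U})^{-1}\big)=\sum_{i\in\mathcal U}\frac{\vol(A_{\mathcal U\setminus\{i\}})^2}{\vol(A_\cK)^2\|x_j\|^2}\le\frac{(k+1)f^2}{\|x_j\|^2}.
\]
So $\|x_j\|\le f\sqrt{k+1}\,\sigma_{k+1}(A)$, and the Cauchy--Schwarz inequality completes the proof.
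\end{proof}

\subsection{Leverage scores}

\begin{corollary}
Suppose $\sigma_k(A)>\sigma_{k+1}(A)$, and let $A_k$ be the best rank-$k$ approximation of $A$. In $\tO(k^{1/L}(\nnz(A)+k^\omega))$ operations we can find $k$ columns $\cK$ and numbers $\tilde\theta_i\in[\theta_i(A_\cK),2\theta_i(A_\cK)]$ such that, for all $i\in[n]$,
\[
\Big|\sqrt{\theta_i(A_k)}-\sqrt{\theta_i(A_\cK)}\Big|\le\sqrt{1+f^2k(d-k)}\;\frac{\sigma_{k+1}(A)}{\sigma_k(A)} .
\]
\end{corollary}

\begin{proof}
By \cite[Thm.~2.3]{SG}, the left side is at most $\sigma_{k+1}(A)/\sigma_k(A_\cK)$ for any $k$ linearly independent columns. Take $\cK$ from Theorem~\ref{thm:main} and apply \eqref{eq:srrqr}. The estimates $\tilde\theta_i$ are computed from $A_\cK$ as in the proof of Lemma~\ref{lem:sample}.
\end{proof}

\section{Related work}

Locally maximal volume underlies SRRQR \cite{GE}, the maxvol algorithm \cite{maxvol} and barycentric spanners \cite{AK}. Damle et al.\ \cite{DGTY} study it as a general principle for revealing rank. Recent exchange algorithms include those of Bhaskara, Mahabadi and Vakilian \cite{BMV} and of Osinsky and Kozyrev \cite{OK}. These methods exchange one column at a time.

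The closest earlier algorithms run SRRQR on a sketch. Sobczyk and Gallopoulos \cite{SG} bound the smallest singular value of the selected columns in this way, and Grigori and Xue \cite{GX} transfer the full guarantee \eqref{eq:srrqr}. Both embed all of $\range(A)$. Fakih and Grigori \cite{FG} use sparse embeddings for wide matrices, and Cortinovis and Ying \cite{CY} obtain sublinear time under structural assumptions. Sampling methods \cite{BMD,DR} bound norms of the residual, but do not give small bounds on all the interpolation coefficients. We know of no published algorithm that attains \eqref{eq:srrqr} with polylogarithmic $f$, for all matrices, at a cost close to $\nnz(A)+k^\omega$.

Several ingredients have clear predecessors. The comparison of large minors with a factorization into short rows and columns, at a logarithmic loss, is due to Matou\v sek, Nikolov and Talwar \cite{MNT}, who relate the $\gamma_2$ norm to the determinant lower bound. Theorem~\ref{thm:minor} is a fast form of that comparison which also controls the total gain. Its multiplicative update and telescoping argument follow the John ellipsoid algorithm of Cohen, Cousins, Lee and Yang \cite{CCLY}. Conditional expectations for determinants appear in \cite{DR} and in Nikolov's maximum volume algorithm \cite{Nikolov}. Formula \eqref{eq:ratio} is a classical property of principal pivot transforms \cite{Tsat}. Volume preserving Gaussian projections were studied by Magen and Zouzias \cite{MZ}. Subtracting a multiple of the distance from an objective, as in $\Psi_\phi$, is the device behind Ekeland's variational principle \cite{Ekeland}.

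\section{Conclusions}

In exact arithmetic, strong rank revealing columns with a polylogarithmic parameter can be selected within a factor $\tO(k^\gamma)$ of the best known cost of selecting linearly independent columns, for every fixed $\gamma>0$. The guarantee covers exchanges of all sizes and needs no assumption on the spectrum.

Our constants are large, and we have neither implemented the algorithm nor analyzed it in floating point arithmetic. Two questions remain open: whether the factor $k^\gamma$ can be removed while $f$ stays polylogarithmic, and whether a constant $f$ is possible at a comparable cost.

\end{document}
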